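# On the biconvex sets that contain a random sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subset of $\mathbb R^p\times\mathbb R^q$, $p\le q$, is called biconvex when fixing either of the two variables always leaves a convex section. A random sample of $n$ points drawn on a biconvex set $S$ is itself biconvex, so its biconvex hull, taken literally, is useless as an estimator of $S$. We ask which biconvex sets lie between the sample and $S$, and we show that they are of only two kinds. Under mild conditions on $S$, with high probability, each of them either has volume $O(\log n/n)$ or misses only a volume $O(n^{-2/(p+q+2)})$ of $S$. The second kind has a smallest member, which in the plane is the rectilinear convex hull. In any dimension, this set is obtained by replacing one observation with a tiny ball and taking the literal hull. The critical radius for that ball is $n^{-1/p}$. When all the observations are replaced with balls, the literal hull jumps, at a single random radius, from almost none of $S$ to almost all of it. We find the order of this radius for $q\ge 2p-2$, and its limit law in the plane.

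## 1 Introduction

Let $1\le p\le q$ and $d=p+q$. We write the points of $\mathbb R^d=\mathbb R^p\times\mathbb R^q$ as $z=(x,y)$. A set $T\subset\mathbb R^d$ is **biconvex** if all the sections
$$T_x=\{y:(x,y)\in T\},\qquad T^y=\{x:(x,y)\in T\}$$
are convex. For $p=q=1$ this is the rectilinear convexity of computational geometry; see Ottmann et al. (1984). For the general notion and its use in optimization, see Aumann and Hart (1986) and Gorski et al. (2007). The axes will be fixed and known throughout.

Every set $A$ is contained in a smallest biconvex set, which we call its **literal hull** and denote by $\operatorname{bco}(A)$. It is built by joining with a segment every two points that share their $x$ or their $y$, and repeating this countably often. In particular, it is $\sigma$-compact when $A$ is compact.

### 1.1 The hull as a set estimator

Cholaquidis and Cuevas (2018) study the estimation of a planar biconvex set $S$ from a random sample $\mathcal X_n$. They observe that, almost surely, no two observations share a coordinate, so that $\operatorname{bco}(\mathcal X_n)=\mathcal X_n$. They therefore use the rectilinear convex hull $\mathbb B(\mathcal X_n)$, which is what remains after deleting all open quadrants free of sample points. For this estimator they obtain the rate $(\log n/n)^{1/2}$.

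Thus one biconvex set containing the sample has no area, and another fills almost all of $S$. *Is there anything in between?* The question bears on estimation beyond the plane, where deleting quadrants is no longer consistent (see Subsection 5.2).

Other non-trivial hulls have been defined by separation, using biconvex functions (Aumann and Hart, 1986; Matoušek and Plecháč, 1998) or biaffine ones (Štrekelj, 2026). Kolář (2003) and Harris (2018) give deterministic examples in which hulls generated by segments are unstable under small perturbations.

The closest probabilistic work known to us is the line percolation of Balister et al. (2018), in which an axis-parallel line of a grid is filled once it contains enough occupied sites. Our Theorem 4 is a continuous counterpart of their Proposition 4.1, and we borrow their device of exposing the sample in two rounds. An explosive transition for ordinary convex hulls of overlapping discs has been observed numerically by Martin-Calle and Pierre-Louis (2023). These two works follow a given growth process, whereas our main result concerns all the biconvex supersets of the sample at once.

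### 1.2 Plan of the paper and main contributions

Section 2 contains the notation and the known facts we will use.

In Section 3 we prove that a biconvex set which is moderately dense in a region must fill it as soon as it contains a suitable piece, however thin that piece is in one of the variables.

Section 4 contains the main results. Theorem 1 establishes the gap between the two kinds of biconvex supersets of the sample. Theorem 2 shows that the smallest set of the large kind is recovered by thickening one observation. This gives a hull estimator, in every dimension and without tuning parameters, whose error is $O_P(n^{-2/(d+2)})$. Theorems 3 and 4 locate the jump that occurs when all the observations are thickened. For $q<2p-2$, which first happens at $p=q=3$, we prove that the jump occurs but obtain only bounds for its location.

The examples in Section 5 show that one edge of the gap is sharp and that the other is sharp up to the logarithm. They also show that there is no gap for three blocks of variables.

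## 2 Some notation and auxiliary facts

We denote by $\mu$ the Lebesgue measure in the relevant dimension, by $B(z,r)$ the closed ball, by $\mathring A$ the interior of $A$ and by $\operatorname{co}(A)$ its convex hull. We put $B(A,r)=\bigcup_{z\in A}B(z,r)$ and $A\ominus B(0,r)=\{z:B(z,r)\subset A\}$.

Throughout, **$S$ is a compact biconvex set with non-empty connected interior**. The points $Z_i=(X_i,Y_i)$ are independent and uniform on $S$, and $\mathcal X_n=\{Z_1,\dots,Z_n\}$. The positive constants $c,C$ may depend on $S$ and on other fixed objects, but not on $n$. "With high probability" (whp) means with probability tending to one.

**Definition 1.** A point of $S$ is **hidden** if it shares neither its $x$ nor its $y$ with a point of $\mathring S$.

The closure of a domain with $C^1$ boundary has no hidden points. Indeed, if $(\nu_1,\nu_2)$ is the inner normal at a boundary point, one of the directions $(\nu_1,0)$, $(0,\nu_2)$ enters the interior. On the other hand, the corners of $[0,1]^2$ are hidden.

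*Cells*

A **cell** is a product $Q=U\times V$ of two closed ellipsoids with non-empty interiors, $U\subset\mathbb R^p$ and $V\subset\mathbb R^q$. Dilations such as $\lambda Q$ or $\lambda U$ are taken about the centre. The cell is **inner** if $7Q\subset S$.

**Definition 2.** A set is **dense around** the cell $Q$ if it meets every translate of $\frac14Q$ whose centre lies in $6Q$.

All these translates lie in $7Q$. Both this notion and biconvexity are preserved by affine changes of $x$ and of $y$ made separately.

*Known facts*

**(F1)** A bounded convex subset of $\mathbb R^p$ with volume $v>0$ contains an ellipsoid with rational parameters and volume at least $(2p)^{-p}v$. This follows from John's theorem by slightly shrinking and perturbing the John ellipsoid.

**(F2)** Consider a class of sets with Vapnik–Chervonenkis dimension $D<\infty$, and let $n\ge\max(D,8/\varepsilon)$. The probability that some member with probability at least $\varepsilon$ contains no sample point is at most $2(2en/D)^D2^{-n\varepsilon/2}$ (Haussler and Welzl, 1987; Blumer et al., 1989). Cells are defined by two quadratic inequalities, so they form such a class. Hence, for a suitable $C_0$ and all large $n$, the event
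$$\Omega_n=\{\text{every cell included in }S\text{ with volume at least }C_0\log n/n\text{ meets }\mathcal X_n\}$$
has probability at least $1-n^{-3}$. On $\Omega_n$, the sample is dense around every inner cell with volume at least $4^dC_0\log n/n$.

**(F3)** Let $U\subset\mathbb R^p$ be a ball, $p\ge2$, and let $0<\varepsilon<1$. There is a family of at most $\exp(C\varepsilon^{-(p-1)/2})$ pairs of Borel sets $A\subset A'$, with $\mu(A'\setminus A)\le\varepsilon$, such that every convex $K\subset U$ satisfies $A\subset K\subset A'$ for one of the pairs (Bronshtein, 1976; Dudley, 1999, Corollary 8.4.2).

We also need two elementary observations.

**(F4)** A union of biconvex sets is biconvex if their $x$-projections are pairwise disjoint and their $y$-projections are pairwise disjoint.

**(F5)** $\mu(\partial S)=0$. Indeed, for each rational ellipsoid $E\subset\mathbb R^p$, the set $L_E=\bigcap_{x\in E}S_x$ is convex and so has null boundary. By Fubini's theorem, almost every point of $S$ lies in some $\mathring E\times L_E$. Hence almost every point lies in one of the open sets $\mathring E\times\mathring L_E\subset S$.

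## 3 The "spreading properties" of biconvex sets

The results of this section are deterministic. The assumption $p\le q$ is not used before Subsection 4.2, so until then the roles of $x$ and $y$ may be exchanged.

**Proposition 1.** *If a biconvex set $T$ contains a cell $Q$ and is dense around it, then $2Q\subset T$.*

*Proof.* We may assume that $Q=U\times V$, where $U$ and $V$ are the unit balls. We will use the following remark. If $K$ is convex and $aU\subset K+\frac14U$, then the support function of $K$ is at least $a-\frac14$ on unit vectors. So $K$ contains the open ball with centre $0$ and radius $a-\frac14$.

Fix $y\in3V$. For each $x\in\frac34U$ we have $(x,2y)\in6Q$, so there is $(x',y')\in T$ with $\|x'-x\|\le\frac14$ and $\|y'-2y\|\le\frac14$. The point $(x',2y-y')$ belongs to $Q\subset T$. Taking the midpoint in $T_{x'}$ gives $(x',y)\in T$. Thus $\frac34U\subset T^y+\frac14U$, and the remark yields
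$$\tfrac14U\times3V\subset T.\tag{1}$$

Now fix $x\in2U$. For each $y\in\frac{11}4V$ there is $(x',y')\in T$ with $\|x'-2x\|\le\frac14$ and $\|y'-y\|\le\frac14$. By (1), $(2x-x',y')\in T$, and hence $(x,y')\in T$. Thus $\frac{11}4V\subset T_x+\frac14V$, which implies $2V\subset T_x$. ∎

The next result replaces the initial cell with an arbitrarily thin piece, located anywhere in the same slab. The proof imitates the continuity principle of several complex variables.

**Proposition 2.** *Let $T$ be biconvex and dense around the cell $Q=U\times V$. If $7U\times W\subset T$ for some non-empty open set $W\subset\mathbb R^q$, then $Q\subset T$.*

*Proof.* Assume that $V$ is the unit ball, and take $y_0\in W$. For $0<t\le1$, the set
$$T(t)=\{(x,y):(x,\,y_0+t(y-y_0))\in T\}$$
is biconvex. Since $y_0\in T_x$ for all $x\in7U$, the set $T(t)$ contains $T\cap7Q$. So it is dense around $Q$.

Let $I=\{t\in(0,1]:Q\subset T(t)\}$. As $W$ is open, $I$ contains all sufficiently small $t$. Put $\kappa=1/(1+\|y_0\|)$, and let $t\in I$ and $t\le t'\le\min\{1,(1+\kappa)t\}$. For $y\in V$ we have
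$$y_0+t'(y-y_0)=y_0+t(\tilde y-y_0),\qquad\text{where }\ \tilde y=y+(t'/t-1)(y-y_0)\in2V.$$
By Proposition 1, $2Q\subset T(t)$, and therefore $t'\in I$. After finitely many such steps we obtain $1\in I$. ∎

**Corollary 1.** *Let $Q=U\times V$ be a cell and $E\subset U$ an ellipsoid. Let $T$ be biconvex and dense around both $\frac17E\times V$ and $\frac17Q$. If $E\times W\subset T$ for some non-empty open set $W$, then $\frac17Q\subset T$.*

*Proof.* Proposition 2 gives $\frac17E\times V\subset T$. Now apply it to the cell $\frac17Q$ with $x$ and $y$ exchanged, taking the interior of $\frac17E$ as the open set. ∎

**Remark 1.** The density hypotheses can be met with a number of points depending only on $d$, however small $E$ and $W$ are. For this reason no logarithms will appear in the thresholds of Theorems 2 and 3.

## 4 Statistical estimation with the literal biconvex hull

Fix once and for all an inner cell $Q_0$.

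**Definition 3.** A biconvex set $T\supset\mathcal X_n$ is **thick** if it contains $Q_0$, and **thin** otherwise. The smallest thick set is denoted by
$$\mathbb H_n=\operatorname{bco}(\mathcal X_n\cup Q_0).$$

Clearly $\mathbb H_n\subset S$. The following result shows that the choice of $Q_0$ is asymptotically irrelevant.

**Proposition 3.** *Let $Q$ be an inner cell and let $K\subset\mathring S$ be compact. For $n$ large enough, on $\Omega_n$, every biconvex set $T\supset\mathcal X_n\cup\frac17Q$ contains $K$. In particular, such sets are thick, and thick sets contain $K$.*

*Proof.* As $\mathring S$ is connected, we may enlarge $K$ so that it is connected and contains the centre of $Q$. Let $Q(z)$ be the translate of $\lambda Q$ centred at $z$, where $\lambda\le\frac17$ is so small that $Q(z)$ is inner for all $z\in K$. For large $n$, on $\Omega_n$, the set $T$ is dense around all these cells.

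The set $\{z\in K:Q(z)\subset T\}$ is non-empty. By Proposition 1, if it contains $z$ then it contains $K\cap Q(z)$, a neighbourhood of $z$ in $K$ of fixed size. So it is all of $K$. ∎

**Proposition 4.** *Let $Q=U\times V$ be an inner cell. There are constants $c,C,C_1,n_0$ such that the following holds for every ellipsoid $E\subset U$.*

*(a) Let $n\ge n_0$, and suppose that $\Omega_n$ occurs and that $\mathcal X_n$ is dense around $\frac17E\times V$. Then every biconvex set $T\supset\mathcal X_n$ which contains $E\times W$, for some non-empty open $W$, is thick.*

*(b) On $\Omega_n$, this density condition holds whenever $\mu(E)\ge C_1\log n/n$.*

*(c) The probability that $m$ independent uniform points of $S$ are not dense around $\frac17E\times V$ is at most $C\exp(-cm\mu(E))$.*

*Proof.* Part (a) follows from Corollary 1 and Proposition 3. The cell $P=\frac17E\times V$ is inner and has volume $7^{-p}\mu(V)\mu(E)$, which gives (b).

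For (c), cover $6P$ by translates of $\frac18P$ centred in $6P$, using a number of them that depends only on $d$. They all lie in $S$, and a set meeting all of them is dense around $P$. A union bound concludes the proof. ∎

### 4.1 The gap between thin and thick sets

The biconvex sets have infinite Vapnik–Chervonenkis dimension, since generic finite sets are biconvex. We first show that those containing a fixed cell can nevertheless be approximated from outside by a small family. The use of a grid of mesh $\sqrt\varepsilon$ comes from the work of Bronshtein and Dudley on convex sets.

**Proposition 5.** *Let $U\subset\mathbb R^p$ be a ball and let $0<a<R$. For each $0<\varepsilon<1$ there is a family $\mathcal G$ of at most $\exp(C\varepsilon^{-d/2})$ Borel sets with the following property. Every Borel biconvex set $T$ with*
$$U\times B(0,a)\subset T\subset U\times B(0,R)$$
*is contained in some $G\in\mathcal G$ with $\mu(G\setminus T)\le C\varepsilon$.*

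*Proof.* For $x\in U$, let $g(x,y)=\inf\{s>0:y/s\in T_x\}$. This Borel function is convex, positively homogeneous and $a^{-1}$-Lipschitz in $y$, and
$$\{g<1\}\subset T\subset\{g\le1\}.$$
For fixed $y$ and $t$, the set $\{x:g(x,y)<t\}=\bigcup_{0<s<t}T^{y/s}$ is an increasing union of convex sets, so it is convex.

Let $F=\partial[-1,1]^q$. On $U\times F$ we have $1/R\le g\le\sqrt q/a$. It suffices to find, within a fixed family of the stated size, a function $\ell\le g$ on $U\times F$ such that
$$\int_{U\times F}(g-\ell)\le C\varepsilon.\tag{2}$$
Indeed, replace $\ell$ by $\max(\ell,1/R)$ and put
$$G=\{(x,sw):x\in U,\ w\in F,\ 0\le s\le1/\ell(x,w)\}.$$
Then $T\subset G$ and $\mu(G\setminus T)\le q^{-1}\int_{U\times F}(\ell^{-q}-g^{-q})\le C\varepsilon$.

*One direction.* Fix $w\in F$ and consider the $O(1/\varepsilon)$ convex sets
$$K_j=\{x:g(x,w)<j\varepsilon\},\qquad 1\le j\le\lceil\sqrt q/(a\varepsilon)\rceil.$$
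We can choose $A_j\subset K_j\subset A_j'$ with $\mu(A_j'\setminus A_j)\le2\varepsilon$ so that the whole sequence of pairs has at most $\exp(C\varepsilon^{-(p+1)/2})$ possible values. For $p\ge2$ this follows from (F3). For $p=1$ the $K_j$ are nested intervals. Their endpoints, rounded to $\varepsilon\mathbb Z$, form two monotone sequences, for which there are at most $\exp(C/\varepsilon)$ possibilities. The functions
$$f_w^-=\varepsilon\sum_j\mathbf 1_{U\setminus A_j'},\qquad f_w^+=\varepsilon+\varepsilon\sum_j\mathbf 1_{U\setminus A_j}$$
satisfy $f_w^-\le g(\cdot,w)\le f_w^+$ and $\int_U(f_w^+-f_w^-)\le C\varepsilon$. If $q=1$, then $F=\{-1,1\}$ and we are done.

*All directions.* For $q\ge2$, divide the faces of $F$ into $(q-1)$-dimensional cubes $D$ of side $h=2/\lceil\varepsilon^{-1/2}\rceil$. Choose $f_w^\pm$ at every vertex and every centre $w$ of these cubes. The logarithm of the number of possible choices is at most
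$$Ch^{-(q-1)}\varepsilon^{-(p+1)/2}\le C\varepsilon^{-d/2}.$$

Let $w_D$ be the centre of $D$, and let $I_D$ denote multilinear interpolation from its vertices. Convexity in $w$ gives $g\le I_Dg$ and $g(x,w)\ge2g(x,w_D)-g(x,2w_D-w)$. Therefore
$$\ell(x,w):=2f^-_{w_D}(x)-I_Df^+(x,2w_D-w)\le g(x,w),\qquad w\in D.$$
Write $\bar g_D(x)$ for the average of $g(x,\cdot)$ over the vertices of $D$. Integrating $g-\ell\le I_Dg-\ell$, we get
$$\int_{U\times F}(g-\ell)\le C\varepsilon+2h^{q-1}\int_U\sum_D\big(\bar g_D(x)-g(x,w_D)\big)\,dx.\tag{3}$$

Pass from the centre of $D$ to its vertices one coordinate at a time. This expresses $\bar g_D(x)-g(x,w_D)$ as a sum, over the $q-1$ coordinate directions $e$ of the face, of averages of second differences
$$\tfrac12\big[g(x,b+\tfrac h2e)+g(x,b-\tfrac h2e)\big]-g(x,b).$$
Along a line with direction $e$, the slopes of $g(x,\cdot)$ are monotone and lie in $[-1/a,1/a]$. So the second differences over consecutive intervals of such a line add up to at most $h/(2a)$. There are $O(h^{-(q-2)})$ rows of cubes, so the last term in (3) is $O(h^2)$. This proves (2). ∎

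We can now answer the question posed in the introduction.

**Theorem 1.** *Assume that $S$ has no hidden points. There is a constant $C$ such that, for $n$ large enough and with probability at least $1-n^{-2}$, the following holds simultaneously for all Borel biconvex sets $T\supset\mathcal X_n$.*

*(a) If $T$ is thin, then*
$$\mu(T\cap S)\le C\,\frac{\log n}{n}.$$

*(b) If $T$ is thick, then*
$$S\ominus B\big(0,C(\log n/n)^{1/d}\big)\subset T\qquad\text{and}\qquad\mu(S\setminus T)\le Cn^{-2/(d+2)}.$$

*Proof.* Since $S$ is compact and has no hidden points, there are finitely many inner cells $U_i\times V_i$, products of balls, such that the interiors of the slabs $U_i\times\mathbb R^q$ and $\mathbb R^p\times V_i$ cover $S$. By symmetry it is enough to consider one slab $\Sigma=U\times\mathbb R^q$, with cell $U\times V$. We work on $\Omega_n$.

(a) Let $E\subset U$ be a rational ellipsoid with $\mu(E)\ge C_1\log n/n$. Since $T$ is thin, Proposition 4 shows that the convex set $\bigcap_{x\in E}T_x$ has empty interior. Hence it is null. There are countably many such $E$, so for almost every $y$ the convex set $T^y\cap U$ contains none of them. By (F1),
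$$\mu(T^y\cap U)\le(2p)^pC_1\log n/n\qquad\text{for almost every }y.$$
Integrating over the bounded $y$-projection of $S$ gives $\mu(T\cap S\cap\Sigma)\le C\log n/n$.

(b) By Proposition 3, $T$ contains all the cells $U_i\times V_i$. Let $\rho$ be a large multiple of $(\log n/n)^{1/d}$, and let $z=(x,y)$ satisfy $B(z,10\rho)\subset S$. The cell $P=B(x,\rho)\times B(y,\rho)$ is inner, and $T$ is dense around it. By the Lebesgue number lemma, for large $n$ the cell $7P$ lies in one of the slabs, say $\Sigma$. Then $B(x,7\rho)\times V\subset T$, and Proposition 2 gives $z\in T$.

For the bound in measure, place the origin of $\mathbb R^q$ at the centre of $V$ and choose $R$ so that $S\cap\Sigma\subset U\times B(0,R)$. Let $\mathcal G$ be the family of Proposition 5 for $\varepsilon=n^{-2/(d+2)}$, so that $n\varepsilon=\varepsilon^{-d/2}$. Consider the event that, for some $G\in\mathcal G$, the set $(S\cap\Sigma)\setminus G$ has volume greater than $C_2\varepsilon$ and contains no sample point. If $C_2$ is large, its probability is at most
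$$\exp\big(C\varepsilon^{-d/2}-C_2n\varepsilon/\mu(S)\big)\le\exp\big(-n^{d/(d+2)}\big).$$
Outside this event, take the set $G$ associated with $T'=T\cap(U\times B(0,R))$. It contains all the sample points in $\Sigma$, and so
$$\mu\big((S\cap\Sigma)\setminus T\big)\le\mu\big((S\cap\Sigma)\setminus G\big)+\mu(G\setminus T')\le C\varepsilon.$$
Summing over the slabs completes the proof. ∎

**Remark 2.** On the event of Theorem 1, $\mathbb H_n$ is the smallest Borel biconvex subset of $S$ which contains the sample and has volume greater than $C\log n/n$. So it is a hull in the usual sense, once the negligible sets are discarded.

If $S$ has hidden points, the dichotomy persists with both volume bounds replaced by $o(1)$. To see this, apply the proof of (a) and Proposition 3 to a compact $K\subset\mathring S$ with $\mu(S\setminus K)$ small, which exists by (F5). Theorems 2, 3 and 4 below allow hidden points.

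In the plane we recover the estimator of Cholaquidis and Cuevas.

**Proposition 6.** *Let $p=q=1$ and assume that $S$ has no hidden points. For $n$ large enough, $\mathbb H_n=\mathbb B(\mathcal X_n)$ on $\Omega_n$.*

*Proof.* A point belongs to $\mathbb B(\mathcal X_n)$ if and only if each of the four closed quadrants with vertex at that point meets $\mathcal X_n$. On $\Omega_n$ this holds throughout $Q_0$. So the biconvex set $\mathbb B(\mathcal X_n)$ is thick, and it contains $\mathbb H_n$.

Conversely, by Proposition 3, $\mathbb H_n$ contains a connected set including all the cells $U_i\times V_i$ of the previous proof. Each sample point is joined to one of these cells by a horizontal or vertical segment in $\mathbb H_n$. Thus $\mathcal X_n$ lies in a connected subset of $\mathbb H_n$.

If $z\notin\mathbb H_n$, then some horizontal half-line and some vertical half-line from $z$ miss $\mathbb H_n$. They bound a quadrant, and the sample lies either in its interior or outside its closure. In both cases some closed quadrant at $z$ misses the sample, so $z\notin\mathbb B(\mathcal X_n)$. ∎

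### 4.2 When just one point is thickened

The definition of $\mathbb H_n$ involves $Q_0$, which depends on the unknown set $S$. The next result obtains $\mathbb H_n$ from the data alone. Put
$$T_n(r)=\operatorname{bco}\big(\mathcal X_n\cup B(Z_1,r)\big).$$

**Theorem 2.** *Let $r_n\to0$.*

*(a) If $nr_n^p\to0$, then whp $T_n(r_n)=\mathcal X_n\cup B(Z_1,r_n)$.*

*(b) If $nr_n^p\to\infty$, then whp $T_n(r_n)=\mathbb H_n$.*

*Proof.* (a) The probability that $\|X_i-X_1\|\le r_n$ or $\|Y_i-Y_1\|\le r_n$ for some $i\ge2$ is at most $Cn(r_n^p+r_n^q)$, which tends to zero. Otherwise (F4) applies, almost surely.

(b) Condition on $Z_1=z=(x,y)$. By (F5) we may assume that $z$ is the centre of an inner cell $Q$. We apply Propositions 3 and 4 to the sample $Z_2,\dots,Z_n$.

By Proposition 3, whp $B(z,r_n)\subset Q\subset\mathbb H_n$, so that $T_n(r_n)\subset\mathbb H_n$. On the other hand, $T_n(r_n)$ contains $E\times B(y,r_n/2)$, where $E=B(x,r_n/2)$ and $n\mu(E)\to\infty$. By Proposition 4, whp $T_n(r_n)$ is thick, so it contains $\mathbb H_n$. Dominated convergence removes the conditioning. ∎

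**Corollary 2.** *Let $\rho_n$ be the distance from $Z_1$ to the nearest other observation, and let $\hat S_n=T_n(\rho_n)$. Then whp $\hat S_n=\mathbb H_n\subset S$, and $\mu(S\triangle\hat S_n)\to0$ in probability. If $S$ has no hidden points, then whp*
$$\mu(S\triangle\hat S_n)\le Cn^{-2/(d+2)}.$$

*Proof.* Since $d\ge p+1$, whp $n^{-1/(p+1/2)}\le\rho_n\le n^{-1/(2d)}$. Theorem 2(b) applies to both endpoints, and $T_n(r)$ increases with $r$. Now use Theorem 1 and Remark 2. ∎

For $d=2$ this is the rate $n^{-1/2}$, familiar from monotone boundaries (Korostelev et al., 1995). For $d\ge3$ it is polynomially faster than the rate $(\log n/n)^{1/d}$ of the Devroye and Wise (1980) estimator $B(\mathcal X_n,r_n)$. It equals the rate of the ordinary convex hull for smooth convex bodies of dimension $d+1$.

### 4.3 When all the points are thickened

We now consider the literal hull of the Devroye–Wise estimator, and its critical radius:
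$$D_n(r)=\operatorname{bco}\big(B(\mathcal X_n,r)\big),\qquad R_n=\inf\{r:D_n(r)\text{ is thick}\}.$$
By Theorem 1 and Remark 2, whp the function $r\mapsto\mu(D_n(r)\cap S)$ jumps at $R_n$ from $o(1)$ to $\mu(S)-o(1)$. To locate the jump, define
$$\alpha=\min_{j=0,1,2,\dots}\ \frac{pj+(q/2-j)_+}{j+1}.$$

**Theorem 3.**

*(a) If $nr_n^\alpha\to0$, then whp $R_n\ge r_n$.*

*(b) If $nr_n^\alpha\to\infty$ and $nr_n^{p-1}\to\infty$, then whp $R_n\le r_n$.*

*In particular, if $q\ge2p-2$, then $n^{1/\alpha}R_n$ is bounded away from zero and infinity in probability.*

*Proof.* If $q\ge2p-2$, then $pj+(q/2-j)_+\ge(p-1)(j+1)$ for all $j$. So $\alpha\ge p-1$, and the last claim follows from (a) and (b). Write $r=r_n$ and
$$a_j=n^{j+1}r^{pj+(q/2-j)_+}.$$

We begin with an estimate in a bounded region of $\mathbb R^q$. Let $\sigma$ be the convex hull of $j'+1$ fixed points, and let $\tau$ be that of $j+1$ independent points with bounded densities. Then
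$$\mathbb P\big(\operatorname{dist}(\sigma,\tau)\le2r\big)\le Cr^{(q-j-j')_+}.\tag{4}$$
Indeed, round the barycentric coordinates of two closest points to a grid of mesh of order $r$. There are $O(r^{-j-j'})$ possible results, and the rounded points are within $Cr$ of each other. For fixed coordinates this has probability $O(r^q)$, since some vertex of $\tau$ has weight at least $1/(j+1)$.

(a) Here $a_j\le(nr^\alpha)^{j+1}\to0$ for every $j$. For a group $\Gamma$ of indices, put
$$A_\Gamma=B\big(\operatorname{co}\{X_i:i\in\Gamma\},r\big),\qquad B_\Gamma=B\big(\operatorname{co}\{Y_i:i\in\Gamma\},r\big).$$
Start with singletons, and merge two groups at a time whenever their sets $A_\Gamma$ meet, until these sets are pairwise disjoint. By induction, $\operatorname{diam}A_\Gamma\le2r|\Gamma|$.

Let $m=\lceil q/2\rceil$. The first group with more than $m$ elements, if there is one, has at most $2m$ elements. It therefore provides $m+1$ of the $X_i$ within $4mr$ of each other. This has probability at most $Cn^{m+1}r^{pm}=Ca_m\to0$. So whp every group has $j+1$ elements for some $j<q/2$.

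The law of $Z_i$ is bounded by a constant multiple of a product of uniform laws. Hence, by (4), for $j,j'<q/2$ the expected number of pairs of final groups of sizes $j+1$ and $j'+1$ whose sets $B_\Gamma$ meet is at most
$$Cn^{j+j'+2}\,r^{p(j+j')}\,r^{q-j-j'}=Ca_ja_{j'}\to0.$$
Thus whp the $B_\Gamma$ are also pairwise disjoint. By (F4), the set $\bigcup_\Gamma A_\Gamma\times B_\Gamma$ is biconvex, so it contains $D_n(r)$. Its volume is at most $\max_\Gamma\mu(A_\Gamma)\sum_\Gamma\mu(B_\Gamma)\le Cr^p$. Hence $D_n(r)$ is thin.

(b) Since $\alpha<p$, we may decrease $r$ and assume also that $nr^p\to0$. Let $j$ attain the minimum defining $\alpha$, so that $a_j\to\infty$, and put $k=(q-2j)_+$. Fix an inner cell $U\times V$ which is a product of balls. After a translation, $V=B(0,4b)$. We first expose only $\lfloor n/2\rfloor$ observations.

*Step 1: many simplices.* Take two disjoint closed cubes in $\mathring U$, and partition each into equal subcubes with diameter between $r/4$ and $r/2$. Call a subcube $\Delta$ *full* if $\Delta\times V$ contains at least $j+1$ observations.

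In each cube, the expected number of full subcubes has order
$$r^{-p}(nr^p)^{j+1}=n^{j+1}r^{pj}\ge a_j\to\infty.$$
These multinomial occupancy events are negatively correlated, so the variance is at most the mean. Hence whp each cube has at least $M=\lfloor cn^{j+1}r^{pj}\rfloor$ full subcubes.

Condition on which observations fall in each set $\Delta\times V$. Select $M$ full subcubes in each cube, and the first $j+1$ observations over each selected subcube. Their $y$-components are independent and uniform on $V$. Taking convex hulls subcube by subcube, we get independent, identically distributed simplices $\sigma_1,\dots,\sigma_M$ from the first cube and $\tau_1,\dots,\tau_M$ from the second.

*Step 2: two of them nearly meet.* Let $\pi_r=\mathbb P(\operatorname{dist}(\sigma_1,\tau_1)\le r/2)$. We claim that $\pi_r\ge cr^k$.

Write $\tau_1=w+\tau$, where $w$ is its first vertex. Restrict attention to the case where the vertices of $\sigma_1$ and of $\tau$ lie in $B(0,b)$. The distance is at most $r/2$ when $w\in B(\sigma_1-\tau,r/2)$, and for such $w$ all the vertices of $\tau_1$ lie in $V$. For almost every configuration the polytope $\sigma_1-\tau$ has dimension $q-k$, and
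$$\mu\big(B(\sigma_1-\tau,r/2)\big)\ge cr^k\operatorname{vol}_{q-k}(\sigma_1-\tau).$$
Integrating over the vertices proves the claim.

Let $N$ count the pairs $(\sigma_i,\tau_l)$ at distance at most $r/2$. Then $\mathbb EN=M^2\pi_r\ge ca_j^2\to\infty$. By (4), the conditional probability of being so close, given one of the two simplices, is at most $Cr^k\le C'\pi_r$. Therefore
$$\operatorname{Var}N\le\mathbb EN+CM^3\pi_r^2=o\big((\mathbb EN)^2\big),$$
and whp $N\ge1$.

*Step 3: spreading.* Take such a pair $\sigma,\tau$, and let $x',x''$ be the centres of their subcubes. Each observation $Z_i$ used for $\sigma$ satisfies $B(x',r/4)\times B(Y_i,r/2)\subset B(Z_i,r)$. Hence
$$B(x',r/4)\times B(\sigma,r/2)\subset D_n(r),$$
and likewise for $x''$ and $\tau$. The sets $B(\sigma,r/2)$ and $B(\tau,r/2)$ have a common open ball $W$. It follows that
$$\operatorname{co}\big(B(x',r/4)\cup B(x'',r/4)\big)\times W\subset D_n(r).$$

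Since $\|x'-x''\|\ge c$, the first factor contains an ellipsoid $E\subset U$ with $\mu(E)\ge cr^{p-1}$. This ellipsoid depends only on the first half of the sample, and $n\mu(E)\to\infty$. By Proposition 4(c), whp the second half is dense around $\frac17E\times V$. By Proposition 4(a), whp $D_n(r)$ is thick. ∎

**Remark 3.** The condition $q\ge2p-2$ covers all cases with $p\le2$, and hence all cases with $d\le5$. The first values are as follows.

| $(p,q)$ | $(1,1)$, $(1,2)$ | $(1,3)$, $(1,4)$ | $(2,2)$ | $(2,3)$ | $(2,4)$ | $(3,4)$ |
|---|---|---|---|---|---|---|
| order of $R_n$ | $n^{-2}$ | $n^{-3/2}$ | $n^{-1}$ | $n^{-4/5}$ | $n^{-3/4}$ | $n^{-1/2}$ |

For $q<2p-2$ we have $\alpha=q/2$, and Theorem 3 only places $R_n$ between the orders $n^{-2/q}$ and $n^{-1/(p-1)}$. We do not know its exact order in that range.

In the plane, the jump is caused by the very first overlap in one coordinate.

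**Theorem 4.** *Let $p=q=1$, and let $f_1,f_2$ be the densities of $X_1,Y_1$. Put*
$$\delta_n=\min_{i\ne j}\min\{|X_i-X_j|,|Y_i-Y_j|\}.$$
*Then whp $R_n=\delta_n/2$. Moreover, for every $t>0$,*
$$\mathbb P(n^2R_n>t)\to\exp\Big(-2t\int(f_1^2+f_2^2)\Big).$$

*Proof.* Let $A_{ij}$ be the event that $Z_i$ and $Z_j$ differ by at most $2t/n^2$ in some coordinate. The densities of $X_1-X_2$ and $Y_1-Y_2$ are continuous, with values $\int f_1^2$ and $\int f_2^2$ at zero. Hence
$$\binom n2\mathbb P(A_{12})\to\lambda:=2t\int(f_1^2+f_2^2),\qquad n^3\,\mathbb P(A_{12}\cap A_{13})=O(1/n).$$
Under these two conditions, the number of events $A_{ij}$, $i<j$, that occur converges in law to a Poisson variable with mean $\lambda$ (Silverman and Brown, 1978). This gives the stated limit for $\delta_n/2$, and it remains to show that whp $R_n=\delta_n/2$.

For $r<\delta_n/2$, (F4) gives $D_n(r)=B(\mathcal X_n,r)$. Since $\delta_n\le C/n$, this set has area $O(1/n)$, so it is thin.

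For the converse, assume by symmetry that $\delta_n=|X_i-X_j|$. For every $r>\delta_n/2$, the set $D_n(r)$ contains $W\times[Y_i,Y_j]$, where $W$ is a non-empty open interval.

The expected number of pairs within $tn^{-2}$ in one coordinate and within $\gamma$ in the other is at most $Ct\gamma$. Choosing first $t$ large and then $\gamma$ small, we get $|Y_i-Y_j|\ge\gamma$ with probability as close to one as we wish.

The $y$-projection of $\mathring S$ is a bounded open interval, which almost surely contains $Y_i$ and $Y_j$. Choose finitely many inner cells $U\times V$ such that each of its subintervals of length $\gamma$ contains one of the sets $V$. Apply Proposition 4(a) and (b), with $x$ and $y$ exchanged and $E=V$. For large $n$, on $\Omega_n$, it follows that $D_n(r)$ is thick for all $r>\delta_n/2$. ∎

## 5 Some examples

### 5.1 The two edges of the gap

Put $\rho=(\gamma/n)^{1/p}$ and $\rho'=(\gamma/n)^{1/q}$, with $\gamma>0$ small and fixed. Replace an observation $Z_i\in Q_0$ by the cell $B(X_i,\rho)\times B(Y_i,\rho')$ whenever no other $X_j$ is within $2\rho$ of $X_i$ and no other $Y_j$ is within $2\rho'$ of $Y_i$. By (F4), the result is a biconvex subset of $S$ containing the sample, and its volume is $O(1/n)$. Each observation is replaced with probability at least $c$, so the expected volume is at least $c/n$. Thus Theorem 1(a) is sharp up to the logarithm.

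For the other edge, let $S$ be the unit ball and $\varepsilon=n^{-2/(d+2)}$. Take $z=(x,y)$ with $1-\varepsilon\le\|z\|\le1$ and $\|x\|,\|y\|\ge1/3$. Consider the quadrant
$$\Lambda_z=\{(x',y'):\langle x'-x,x\rangle\ge0,\ \langle y'-y,y\rangle\ge0\}.$$
Every $z'=(x',y')\in S\cap\Lambda_z$ satisfies
$$\|z'-z\|^2+2\langle x'-x,x\rangle+2\langle y'-y,y\rangle\le2\varepsilon.$$
Hence $\mu(S\cap\Lambda_z)\le C\varepsilon^{(p+1)/2}\varepsilon^{(q+1)/2}=C/n$, and $\Lambda_z$ misses $Q_0$ for large $n$.

With probability at least $c$, this quadrant contains no observation. Then the biconvex set $S\setminus\Lambda_z$ is thick, so $z\notin\mathbb H_n$. Integrating in $z$, we obtain
$$\mathbb E\,\mu(S\setminus\mathbb H_n)\ge cn^{-2/(d+2)}.$$
So the order of the volume bound in Theorem 1(b) cannot be improved.

### 5.2 Deleting quadrants is inconsistent in dimension three

Let $p=1$, $q=2$ and
$$S=\{(x,y_1,y_2)\in B(0,1):y_2\le xy_1\}.$$
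This set is biconvex and has connected interior, so $\hat S_n$ is consistent. The direct analogue of $\mathbb B(\mathcal X_n)$ deletes all products of two open half-spaces that miss the sample.

For a unit vector $v$, the half-planes $\{\langle y,v\rangle>0\}$ and $\{y_2<xy_1\}$ are disjoint for at most one value of $x$. So each set $\{\pm x>0\}\times\{\langle y,v\rangle>0\}$ meets $\mathring S$. By compactness in $v$, every product of half-spaces containing a point close enough to the origin contains a cell of fixed positive volume included in $S$.

On $\Omega_n$, for large $n$, none of these products is deleted. The estimator therefore contains a fixed ball around the origin, and half of that ball lies outside $S$.

### 5.3 There is no gap for three blocks of variables

Call a subset of $\mathbb R^3$ triconvex if it meets every axis-parallel line in a convex set. Draw the sample on the unit ball, and let $K$ be any closed axis-parallel cube inside the ball. Each observation with exactly one coordinate outside the range of $K$ can be joined to $K$ by a shortest axis-parallel segment. Let $T$ be the union of $K$, the sample and these segments.

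An axis-parallel line that meets $K$ meets $T$ in a segment. One that misses $K$ meets $T$ in at most one point, because almost surely no two observations share a coordinate. So $T$ is triconvex, contains the sample and has the same volume as $K$. Every volume up to that of the inscribed cube therefore occurs, and Theorem 1 has no analogue for triconvex sets.

## References

Aumann, R. J. and Hart, S. (1986). Bi-convexity and bi-martingales. *Israel J. Math.* 54, 159–180.

Balister, P., Bollobás, B., Lee, J. and Narayanan, B. (2018). Line percolation. *Random Structures Algorithms* 52. arXiv:1403.6851.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 929–965.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 393–398.

Cholaquidis, A. and Cuevas, A. (2018). On estimation of biconvex sets. arXiv:1810.08057.

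Devroye, L. and Wise, G. L. (1980). Detection of abnormal behavior via nonparametric estimation of the support. *SIAM J. Appl. Math.* 38, 480–488.

Dudley, R. M. (1999). *Uniform Central Limit Theorems*. Cambridge University Press.

Gorski, J., Pfeuffer, F. and Klamroth, K. (2007). Biconvex sets and optimization with biconvex functions: a survey and extensions. *Math. Methods Oper. Res.* 66, 373–407.

Harris, T. L. J. (2018). Upper semicontinuity of the lamination hull. *ESAIM Control Optim. Calc. Var.* 24, 1503–1510.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 127–151.

Kolář, J. (2003). Non-compact lamination convex hulls. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 20, 391–403.

Korostelev, A. P., Simar, L. and Tsybakov, A. B. (1995). Efficient estimation of monotone boundaries. *Ann. Statist.* 23, 476–489.

Martin-Calle, D. and Pierre-Louis, O. (2023). Domain convexification: a simple model for invasion processes. arXiv:2306.05273.

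Matoušek, J. and Plecháč, P. (1998). On functional separately convex hulls. *Discrete Comput. Geom.* 19, 105–130.

Ottmann, T., Soisalon-Soininen, E. and Wood, D. (1984). On the definition and computation of rectilinear convex hulls. *Inform. Sci.* 33, 157–171.

Silverman, B. and Brown, T. (1978). Short distances, flat triangles and Poisson limits. *J. Appl. Probab.* 15, 815–825.

Štrekelj, T. (2026). Kadison duality for biaffinely convex sets. arXiv:2610.28206.
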